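# Pólya urn model and the limits of linear and polynomial text classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pólya urn is a standard model for documents whose words come in bursts. For two equally likely classes of such documents, this paper studies classifiers that threshold a polynomial in the word counts, as multinomial naive Bayes and support vector machines with linear or polynomial kernels do. The two initial weights of each word are assumed to be within a fixed factor of each other.

When the precision of the urns is of the same order as the document length $n$, there is a transition at degree $\sqrt n$, uniformly over all vocabularies. Up to a factor $e^{o(n)}$ in the error, polynomials of degree $o(\sqrt n)$ do no better than one explicit linear rule, while polynomials of degree much larger than $\sqrt n$ match the Bayes rule. The gap between these two levels is exponentially large exactly when the classes differ substantially on rare words. When the precision and the degree are fixed, the error of a polynomial classifier stays above a positive constant however long the document is.

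**Keywords and phrases:** Pólya urn model, Text categorization, Error exponent, Polynomial kernel, Moment matching.

## 1. INTRODUCTION

In the urn of Eggenberger and Pólya, every draw makes its own color more likely to be drawn again. Words behave similarly, since a word that has occurred in a document tends to recur. Madsen, Kauchak and Elkan [10] therefore modeled each class of documents by its own urn. Zhang, Wu and Zhou [17] gave a minorization-maximization algorithm for fitting the urn. On newsgroup data they found that a classifier built from the fit outperformed naive Bayes (NB), nearest neighbors and the support vector machine (SVM).

Such comparisons raise a question that experiments cannot settle. Does the urn contain information that the standard classifiers cannot use, or would better weights, more training data or a kernel of higher degree remove its advantage?

There is evidence for the first answer. Joachims [8] obtained similar accuracy from polynomial kernels of degrees one to five. Leopold and Kindermann [9] found that transforming the word counts matters more than the choice of kernel, and Rennie et al. [13] improved NB by such transformations. Elkan [5] and Eisenstein [4] derived related transformations from the urn likelihood. We know of no earlier lower bound on the error of all linear, or all polynomial, classifiers under this model.

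We answer the question for two equally likely classes whose initial word weights have bounded ratios. The vocabulary is arbitrary, and the classifier may know the true parameters.

1. Suppose that the precision is of the order of the length $n$. Then the best error at any degree $1\le D=o(\sqrt n)$ is $\exp\{-\mathcal E+o(n)\}$, with an explicit $\mathcal E$ that does not depend on $D$. If $D/\sqrt n\to\infty$, the best error is the Bayes error up to a factor $e^{o(n)}$ (Theorem 3.1).
2. In the same regime, the Bayes exponent exceeds $\mathcal E$ by an amount of order $n$ if and only if an explicit measure of the difference on rare words is of order $n$. The ratio of the two exponents can be arbitrarily large (Theorem 3.2).
3. For fixed precision and degree, the error has a positive lower bound that is independent of the length and the vocabulary (Theorem 3.3).

The lower bounds combine several known ideas. Defeating a polynomial by two laws with equal moments goes back to the symmetrization argument of Minsky and Papert [11]. Wu and Yang [16] used moment matching for the related problem of estimating a support size. The scale $\sqrt n$ is that of the approximate degree of the OR function [12], and our interpolation at square numbers follows Špalek [15].

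The closest technical work is by Bun, Kothari and Thaler [2]. They proved a worst-case approximate degree bound of $\sqrt n$, up to logarithms, for testing the number of distinct items in a list. Here only the sign of the polynomial is constrained, the error is averaged over the urn, and we obtain the exact exponent with no logarithmic loss in the degree. For this we also use fast decreasing polynomials [7] and Bonami's hypercontractive argument [1].

Section 2 sets up the model and Section 3 gives the results. Sections 4 and 5 contain a numerical example and the consequences for familiar classifiers. Section 6 discusses the limitations. The theorems are proved in the Appendix.

## 2. THE PÓLYA URN MODEL

Write $x^{[j]}=x(x+1)\cdots(x+j-1)$, and let $\boldsymbol e_1,\dots,\boldsymbol e_K$ be the unit vectors. An urn has initial weights $a\in(0,\infty)^K$, precision $\alpha=\sum_ka_k$ and proportions $p=a/\alpha$. The word counts $Y$ of a document of length $n$ have the law

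$$
P_a(y)=\frac{n!}{\alpha^{[n]}}\prod_{k=1}^K\frac{a_k^{[y_k]}}{y_k!},\qquad \sum_ky_k=n. \tag{1}
$$

The second class has weights $b$, precision $\beta$ and proportions $q$. Put $\ell_k=\log(a_k/b_k)$. For a fixed $R\ge1$ we use the conditions

$$
\text{(A)}\quad R^{-1}\le a_k/b_k\le R\ \text{ for all }k,
\qquad\qquad
\text{(B)}\quad R^{-1}\le n/\alpha\le R.
$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $R$ and may change from line to line.

A function $F$ assigns a document to the first class when $F(Y)>0$. Its error is

$$
\operatorname{Err}(F)=\tfrac12P_a(F\le0)+\tfrac12P_b(F>0).
$$

Let $\operatorname{Err}_D$ be the infimum over all real polynomials in $K$ variables of total degree at most $D$. The Bayes error is $\operatorname{Err}_*=\frac12\sum_y\min\{P_a(y),P_b(y)\}$. It is attained by the *likelihood classifier*

$$
\Lambda(y)=\log\frac{P_a(y)}{P_b(y)}
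=\log\frac{\beta^{[n]}}{\alpha^{[n]}}+\sum_k\sum_{0\le j<y_k}\log\frac{a_k+j}{b_k+j}. \tag{2}
$$

We shall use the following five properties.

1. The mean of $P_a$ is $np$, and its covariance is $n\frac{n+\alpha}{1+\alpha}\{\operatorname{diag}(p)-pp'\}$.

2. A document can be generated as a list of *bursts* $(k_1,x_1),\dots,(k_m,x_m)$, with $x_j\ge1$ and $\sum_jx_j=n$. Give this list the probability
$$
\frac{n!}{\alpha^{[n]}}\frac1{m!}\prod_{j=1}^m\frac{a_{k_j}}{x_j}. \tag{3}
$$
Then $\sum_jx_j\boldsymbol e_{k_j}$ has law $P_a$. This classical representation follows by comparing coefficients in $\exp(\sum_{k,x}a_kz_k^x/x)=\prod_k(1-z_k)^{-a_k}$.

3. Define
$$
\Phi(x,y)=\int_0^y\log(1+x/v)\,dv=(x+y)\log(x+y)-x\log x-y\log y.
$$
On the simplex $S=\{y\in[0,\infty)^K:\sum_ky_k=n\}$ put
$$
J_a(y)=\Phi(\alpha,n)-\sum_k\Phi(a_k,y_k)
=\min_r\{\alpha\operatorname{KL}(p\|r)+n\operatorname{KL}(y/n\|r)\}. \tag{4}
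$$
The minimum is over probability vectors and is attained at $(a+y)/(\alpha+n)$. The convex function $J_a$ is the known large deviation rate for an urn with a fixed number of colors [6].

4. Let $u\in S$ have positive coordinates, and put $\rho_k=u_k/(a_k+u_k)$. Let $Q_a$ be the law of independent negative binomial variables with shapes $a_k$ and means $u_k$. Since
$$
\Phi(a_k,u_k)=-u_k\log\rho_k-a_k\log(1-\rho_k), \tag{5}
$$
every count vector $y\in S$ satisfies
$$
P_a(y)=\kappa_aQ_a(y)e^{-J_a(u)+L_a(y)},\qquad
L_a(y)=\sum_k(y_k-u_k)\log\Big(1+\frac{a_k}{u_k}\Big). \tag{6}
$$
Here $\kappa_a=e^{\Phi(\alpha,n)}n!/\alpha^{[n]}$ is the reciprocal of a negative binomial probability, so $\kappa_a\ge1$. Under (A) and (B), Stirling's formula gives $\kappa_a,\kappa_b\le C\sqrt n$.

5. If $|F-\Lambda|\le\xi$ on all documents of length $n$, then
$$
\operatorname{Err}(F)\le e^{\xi}\operatorname{Err}_*. \tag{7}
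$$
Indeed, $P_a\le e^\xi\min(P_a,P_b)$ wherever $F\le0$, and $P_b\le e^\xi\min(P_a,P_b)$ wherever $F>0$.

## 3. THE ERRORS OF THE CLASSIFIERS

### 3.1 The best linear classifier

Define

$$
\mathcal E=\min_{y\in S}\max\{J_a(y),J_b(y)\}.
$$

Taking $y/n=r=(p+q)/2$ in (4) shows that, for every length,

$$
\mathcal E\le\max(\alpha,\beta)\log2. \tag{8}
$$

**Lemma 3.1.** *Under (A) and (B) there exist $u\in S$, $s\in[c,1-c]$ and $t\in[c,C]$ such that $J_a(u)=J_b(u)=\mathcal E$ and*

$$
(1+a_k/u_k)^s(1+b_k/u_k)^{1-s}=1+t\quad\text{for all }k. \tag{9}
$$

*Each $tu_k$ lies between $a_k$ and $b_k$. With this $u$ in (6), $\operatorname{Err}(L_a)\le C\sqrt n\,e^{-\mathcal E}$.*

*Proof.* If $p=q$, take $u=np$ and $s=1/2$. Otherwise take a saddle point $(u,s)$ of $sJ_a(y)+(1-s)J_b(y)$ on $S\times[0,1]$. The derivative in $y_k$ tends to $-\infty$ as $y_k\to0$. Hence $u$ has positive coordinates, and equality of the partial derivatives gives (9).

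In both cases $t$ lies between $a_k/u_k$ and $b_k/u_k$. Summing over $k$ gives $\alpha/R\le tn\le R\alpha$.

To bound $s$ when $p\ne q$, let $h^2(p,q)=\sum_k(\sqrt{p_k}-\sqrt{q_k})^2$. By (4) and (A),

$$
\mathcal E\le sJ_a(nq)\le sn\operatorname{KL}(q\|p)\le Csn\,h^2(p,q).
$$

On the other hand, $\operatorname{KL}\ge h^2$ and the triangle inequality for $h$ give $\mathcal E\ge cn\,h^2(p,q)$. Thus $s\ge c$, and similarly $1-s\ge c$. Since $s$ is interior, $J_a(u)=J_b(u)=\mathcal E$.

Finally, (9) gives $sL_a+(1-s)L_b=0$ on $S$, so $L_a>0$ implies $L_b<0$. Summing (6) over the two error events proves the last claim. □

From now on, $u,s,t$ are those of Lemma 3.1 whenever (A) and (B) hold. In particular $\rho_k\in[c,1-c]$ for both classes.

### 3.2 Polynomial classifiers

**Theorem 3.1.** *For every $R\ge1$ and $\varepsilon>0$ there are positive $c_0,C_0,n_0$, depending only on $R$ and $\varepsilon$, with the following property. Let $n\ge n_0$, let $K$ be arbitrary, and let $a,b$ satisfy (A) and (B).*

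*(i) If $1\le D\le c_0\sqrt n$, then*

$$
e^{-\mathcal E-\varepsilon n}\le\operatorname{Err}_D\le\operatorname{Err}_1\le e^{-\mathcal E+\varepsilon n}.
$$

*(ii) If $D\ge C_0\sqrt n$, then $\operatorname{Err}_*\le\operatorname{Err}_D\le e^{\varepsilon n}\operatorname{Err}_*$.*

Appendix A.1 contains the proof. The idea for (i) is that both classes can be tilted to the mean $u$ at cost $\mathcal E$. Their higher moments can then be made equal at little further cost, by placing a small fraction of the words in long bursts. The next lemma supplies these bursts.

For positive integers $T$ and $D$, put

$$
V(x)=\frac13\Big(\frac xT\Big)^{1/4}+\frac{x}{4TD}. \tag{10}
$$

**Lemma 3.2.** *Let $\Delta$ be a signed measure on $\{0,\dots,B\}$ with $\sum|\Delta(x)|\le2$ and $\sum\Delta(x)=\sum x\Delta(x)=0$. Let $T\ge2B$. There is a signed measure $\sigma$ on $\{Ti^2:0\le i\le2D\}$ that has the same moments of orders $0,\dots,D$ as $\Delta$ and satisfies*

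$$
|\sigma(x)|\le256(B/T)^2e^{-V(x)}.
$$

*In particular, $\sum_xx|\sigma(x)|$ is at most an absolute constant times $B^2/T$.*

*Proof.* Put $d=2D$, and let $\lambda_0,\dots,\lambda_d$ be the Lagrange basis for the nodes $0,1,4,\dots,d^2$. The product $\prod_{l\ne i}|i^2-l^2|$ equals $(d-i)!(d+i)!/2$ for $i\ge1$, and $d!^2$ for $i=0$. Since $\prod_{l\ge1}(1+l^{-2})<4$, complex $z$ with $|z|\le1$ satisfy

$$
|\lambda_i(z)|\le\frac{8\,d!^2}{(d-i)!(d+i)!}
=8\prod_{l=1}^i\Big(1-\frac{i}{d+l}\Big)\le8e^{-i^2/(4D)}.
$$

For odd $m$, let $U_m$ be the polynomial of degree $(m-1)/2$ defined by

$$
U_m(d^2\sin^2\theta)=\frac{\sin m\theta}{m\sin\theta}.
$$

Then $U_m(0)=1$, its $j$th zero is at least $(2jd/m)^2$, and $|U_m(i^2)|\le\min\{1,d/(mi)\}$ for $1\le i\le d$.

For each $l\ge1$ with $4l^2\le d$, let $m_l$ be the least odd integer that is at least $d/(4l^2)$. Then $m_l\le3d/(4l^2)$. The polynomial $\Psi=\prod_lU_{m_l}$ has three properties.

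- Its degree is at most $\sum_ld/(4l^2)\le D$.
- The reciprocals of its zeros sum to at most $\sum_{j,l}\{3/(8jl^2)\}^2<1/2$. Hence $|\Psi(z)|\ge1/2$ for $|z|\le1$.
- At $i^2$, each factor with $l\le\sqrt i/4$ has modulus at most $1/4$. Hence $|\Psi(i^2)|\le4e^{-\sqrt i/3}$ for $0\le i\le d$.

If $h$ has degree at most $D$, interpolation of $h(Tz)\Psi(z)$ gives

$$
h(Tz)=\sum_{i=0}^dh(Ti^2)\psi_i(z),\qquad \psi_i(z)=\Psi(i^2)\lambda_i(z)/\Psi(z).
$$

Therefore $\sigma(Ti^2)=\sum_x\Delta(x)\psi_i(x/T)$ has the required moments.

On the unit disc, $\psi_i$ is analytic and bounded by $64e^{-V(Ti^2)}$. Its constant and linear Taylor terms are annihilated by $\Delta$. By Cauchy's estimates, the remainder is at most $128|z|^2e^{-V(Ti^2)}$ for $|z|\le1/2$. This proves the bound. □

Equal moments give a polynomial the same mean under two laws. To conclude that it makes errors, we use the following form of Bonami's argument [1].

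**Lemma 3.3.** *Let $Z_1,\dots,Z_N$ be independent. For each $i$, let $H_{i,0}\subseteq\dots\subseteq H_{i,D}$ be finite-dimensional spaces of functions of $Z_i$, where $H_{i,0}$ consists of the constants. Suppose that $\|h\|_4\le A^j\|h\|_2$ on $H_{i,j}$, with $A\ge1$. Let $F$ be a linear combination of products $\prod_ih_i$ with $h_i\in H_{i,j_i}$ and $\sum_ij_i\le D$. Then*

$$
\min\{\Pr(F\ge\mathbb EF),\ \Pr(F\le\mathbb EF)\}\ge\tfrac14(3A)^{-4D}.
$$

*Proof.* Let $\mathcal S_i$ fix the constants and multiply the orthogonal complement of $H_{i,j-1}$ in $H_{i,j}$ by $(3A)^{-j}$. Write $h=h_0+h'$ with $h_0=\mathbb Eh$. Then $W=\mathcal S_ih'$ is centered, and $\|W\|_4\le\sum_{j\ge1}3^{-j}\|h'\|_2=\|h'\|_2/2$. Hence

$$
\mathbb E(h_0+W)^4\le h_0^4+8h_0^2\,\mathbb EW^2+3\,\mathbb EW^4\le\|h\|_2^4.
$$

Thus $\mathcal S_i$ is a contraction from $L^2$ to $L^4$. By Minkowski's inequality, applied one coordinate at a time, so is $\bigotimes_i\mathcal S_i$. It follows that $G=F-\mathbb EF$ satisfies $\|G\|_4\le(3A)^D\|G\|_2$.

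The case $G=0$ is trivial. Otherwise, combine this bound with

$$
\|G\|_2^3\le\|G\|_1\|G\|_4^2,\qquad
\|G\|_1=2\,\mathbb EG^+\le2\|G\|_2\Pr(G>0)^{1/2}.
$$

The same argument applies to $-G$. □

### 3.3 The gain of the likelihood classifier

The distance between the two levels in Theorem 3.1 is governed by

$$
\Gamma=\sum_k\min(a_k,1)\,|\ell_k|.
$$

**Theorem 3.2.** *(i) Under (A) and (B),*

$$
c\,\Gamma^2/n-C\log(2n)\ \le\ -\log\operatorname{Err}_*-\mathcal E\ \le\ C(\Gamma+\sqrt n).
$$

*(ii) Assume (A) and $\alpha=\beta$. Put $\eta=\max_k\max(a_k,b_k)$ and $\vartheta=\min_{0\le v\le1}\sum_kp_k^vq_k^{1-v}$. Then, for every $n$,*

$$
\frac14R^{-\sqrt{2n}}\,\frac{(\alpha\vartheta)^{[n]}}{\alpha^{[n]}}
\le\operatorname{Err}_*
\le e^{\eta n}\frac{(\alpha\vartheta)^{[n]}}{\alpha^{[n]}}
\le e^{\eta n}\Big(1+\frac n\alpha\Big)^{-\alpha(1-\vartheta)}.
$$

See Appendix A.2 for the proof. Along any sequence with $n\to\infty$ that satisfies (A), (B) and $1\le D=o(\sqrt n)$, Theorems 3.1 and 3.2 give

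$$
\liminf\frac1n\log\frac{\operatorname{Err}_D}{\operatorname{Err}_*}>0
\quad\Longleftrightarrow\quad
\liminf\frac\Gamma n>0. \tag{11}
$$

Under (B), the expected count of word $k$ is of order $a_k$. The words with $a_k>x$ contribute at most $Cn/x$ to $\Gamma$. The gain therefore comes from rare words, whose expected counts are bounded.

For $\alpha=\beta$ and $\eta\to0$, the Bayes exponent is at least $\alpha(1-\vartheta)\log(1+n/\alpha)-o(n)$. By (8), the low-degree exponent is at most $\alpha\log2+o(n)$. For fixed $\vartheta<1$, their ratio can be made arbitrarily large by taking $n/\alpha$ to be a large constant.

### 3.4 Long documents

The last result replaces (B) by a bound on the precision.

**Theorem 3.3.** *For every $R\ge1$ and $D\ge1$ there is $c(R,D)>0$ such that*

$$
\operatorname{Err}_D\ge c(R,D)
$$

*for all $n$, all $K$, and all $a,b$ satisfying (A) and $R^{-1}\le\alpha\le R$.*

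This is proved in Appendix A.3. In contrast, fix $\alpha=\beta$ and $\vartheta<1$, and let the vocabulary grow so that $\eta=O(1/n)$. Theorem 3.2(ii) then gives $\operatorname{Err}_*=O(n^{-\alpha(1-\vartheta)})$, which tends to zero.

## 4. A NUMERICAL EXAMPLE

Let $a_k=1.6\alpha/K$ on one half of the vocabulary and $a_k=0.4\alpha/K$ on the other. Obtain $b$ by exchanging the halves, so that $\vartheta=0.8$. Let $n\to\infty$ with $n/\alpha$ fixed and $K/n\to\infty$. By symmetry and convexity,

$$
\mathcal E=\Phi(\alpha,n)-\Phi(0.8\alpha,n/2)-\Phi(0.2\alpha,n/2).
$$

Theorem 3.2(ii) gives $-\log\operatorname{Err}_*=\Phi(\alpha,n)-\Phi(0.8\alpha,n)+o(n)$. Table 1 evaluates these formulas.

*Table 1. The limit of $-\alpha^{-1}\log\operatorname{Err}_D$*

| $n/\alpha$ | 1/4 | 1 | 4 | 16 | 64 |
|---|---|---|---|---|---|
| $1\le D=o(\sqrt n)$ | 0.043 | 0.101 | 0.157 | 0.182 | 0.190 |
| $D/\sqrt n\to\infty$, and the Bayes rule | 0.049 | 0.150 | 0.339 | 0.587 | 0.856 |

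The first row levels off below $0.193$, while the second grows without bound.

## 5. AN APPLICATION TO TEXT CLASSIFICATION

Throughout this section (A) and (B) are assumed.

### 5.1 Classifiers based on raw counts

Multinomial NB with any smoothing, logistic regression and the linear SVM all have $D=1$. An SVM with kernel $(1+y'z)^D$ has degree at most $D$. Multiplying the counts by inverse document frequencies, or dividing them by the length, does not change the degree. The lower bounds hold for every choice of coefficients, and hence for every training method and every size of training set.

The rule tested in [17] uses the fitted urn to smooth the word probabilities, and then scores a document linearly. It is therefore subject to the same bounds. Smoothing may improve the estimated weights, but the gain in (11) requires a nonlinear treatment of the test document.

### 5.2 Classifiers based on transformed counts

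The likelihood classifier (2) needs only $O(n)$ operations per document, and it is stable under estimation. If every $a_k$ and $b_k$ is estimated within a factor $e^{\pm\delta}$, then (2) changes by at most $4\delta n$. By (7), at most $4\delta n$ is lost in the exponent.

The terms with $j\ge1$ in (2) total at most $\eta n$ in absolute value. Thus, when $\eta\to0$, a linear rule in the presence indicators $1\{Y_k>0\}$ attains the Bayes exponent. If $\Gamma$ is also of order $n$, replacing counts by indicators is exponentially better than using any polynomial kernel of degree $o(\sqrt n)$ on the counts. This is a theoretical counterpart of the finding in [9].

## 6. DISCUSSION

Under (A) and (B), raising the degree does not improve the error exponent until the degree is of order $\sqrt n$. The information that lower degrees miss lies in the rare words, and the urn likelihood recovers it.

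Condition (A) cannot simply be removed. With nearly disjoint vocabularies a linear rule has arbitrarily small error, although (8) still holds.

Theorem 3.1 concerns exponents. It allows a quadratic rule to improve on a linear one by a subexponential factor, and we have not estimated its constants for real corpora. The lower bounds do not cover nearest neighbors or Gaussian kernels. The exact exponent when $D/\sqrt n$ tends to a positive constant, and the regime $1\ll\alpha\ll n$, remain open.

## APPENDIX A

### A.1 Proof of Theorem 3.1

The upper bound in (i) follows from Lemma 3.1. Steps 1–5 prove the lower bound, and Step 6 proves (ii).

Fix $\delta\in(0,1/4)$. Numbered constants, and the parameters $B,M,T,\omega,\zeta$ below, depend only on $R$ and $\delta$. In particular, they do not depend on $n$, $K$ or $D$. Each object defined for $a$ is also defined for $b$, with $\rho_k=u_k/(b_k+u_k)$. The vector $p=a/\alpha$ is used for both classes.

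**Step 1. Two laws with equal moments.** Choose $B$ so that $\rho_k^B\le\delta/2$ for all $k$ and both classes. Set

$$
\nu_a^0(k,x)=\frac{1-\delta}{1-\rho_k^B}\,\frac{a_k\rho_k^x}{x}\quad(1\le x\le B),
\qquad \nu_a^0(k,x)=0\quad(x>B).
$$

The first factor lies in $[1-\delta,1-\delta/2]$, and

$$
\sum_xx\nu_a^0(k,x)=\sum_xx\nu_b^0(k,x)=(1-\delta)u_k.
$$

Since $u_k\le Cnp_k$, there is an integer $M$ such that $N=Mn$ satisfies $u_k\le\delta Np_k/2$ for all $k$. Let $\mu^0_{a,k}$ have mass $\nu_a^0(k,x)/(Np_k)$ at each $x\ge1$, with its remaining mass at zero.

Apply Lemma 3.2 to $\mu^0_{a,k}-\mu^0_{b,k}$, and write the resulting measure as $\sigma_k=\sigma_k^+-\sigma_k^-$. For $x\ge1$ put

$$
\mu_{a,k}=\mu^0_{a,k}+\sigma_k^-+\zeta e^{-V},\qquad
\mu_{b,k}=\mu^0_{b,k}+\sigma_k^++\zeta e^{-V},
$$

again placing the remaining mass at zero.

To fix the parameters, take $\omega>0$ with $R^2M\omega\le(\delta/2)\rho_k^B$ for all $k$ and both classes. Then choose $T$ large and $\zeta>0$ small so that

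$$
\sum_xx\{|\sigma_k(x)|+\zeta e^{-V(x)}\}\le\omega\quad\text{for all }k\text{ and }D.
$$

Each new law has mass at most $\delta$ away from zero, so it is a probability law. The laws $\mu_{a,k}$ and $\mu_{b,k}$ have the same first $D$ moments. Both satisfy

$$
c_1e^{-V(x)}\le\mu(x)\le C_1e^{-V(x)},\qquad x=0,1,2,\dots. \tag{12}
$$

For $x\ge1$ put $\nu_a(k,x)=Np_k\mu_{a,k}(x)$. Both $Np_k/a_k$ and $Np_k/b_k$ are at most $R^2M$. Hence

$$
\frac{x\nu_a(k,x)}{a_k}\le
\begin{cases}\rho_k^x,&x\le B,\\ 1,&x>B.\end{cases} \tag{13}
$$

The total mass $|\nu_a|$ satisfies

$$
-\sum_ka_k\log(1-\rho_k)-C\delta n\le|\nu_a|\le\delta N. \tag{14}
$$

**Step 2. The norm condition of Lemma 3.3.** Let $\mu$ satisfy (12), and let $h$ be a polynomial of degree at most $j$, where $j\ge1$, with $\|h\|_2=1$ under $\mu$. Note that $V(j)<j$ and

$$
w^{1/4}V(x)\le V(wx)\le wV(x)\quad\text{for }w\ge1.
$$

The least integer $m$ with $V(jm)\ge j$ therefore has $V(jm)\le2j$. By (12), $|h|\le c_1^{-1/2}e^j$ at the points $0,m,\dots,jm$.

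For $x\ge0$ put $w=\max\{1,x/(jm)\}$. Lagrange interpolation at these points gives

$$
|h(x)|\le c_1^{-1/2}e^j\frac{(2jw)^j}{j!}
\le c_1^{-1/2}(2e^2w)^j\le C_2^{\,j}e^{V(x)/8}.
$$

The last step uses $V(x)\ge jw^{1/4}$ when $w>1$. The sum $\sum_xe^{-V(x)/2}$ is bounded independently of $D$. Hence $\|h\|_4\le C_3^{\,j}$.

**Step 3. An auxiliary document.** Draw words $w_0,\dots,w_N$ independently from $p$. Given these words, draw independent $Z_i\sim\mu_{a,w_i}$ for $1\le i\le N$, and set

$$
Y=\sum_{i=1}^NZ_i\boldsymbol e_{w_i}+\Big(n-\sum_{i=1}^NZ_i\Big)\boldsymbol e_{w_0}.
$$

Call this experiment $\widetilde P_a$, and define $\widetilde P_b$ in the same way. For the moment, $Y$ may have a negative coordinate.

Let $F$ have degree at most $D$. Given the words, $F(Y)$ is a polynomial of degree at most $D$ in the $Z_i$. It therefore has the same conditional mean in both experiments. Apply Lemma 3.3 to the first experiment when this mean is nonpositive, and to the second when it is positive. Averaging over the words gives

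$$
\widetilde P_a(F\le0)+\widetilde P_b(F>0)\ge e^{-C_4D}.
$$

We treat the case $\widetilde P_a(F\le0)\ge\frac12e^{-C_4D}$. The other case is identical.

**Step 4. Removing atypical outcomes.** Let $\mathcal G$ be the event that

$$
\sum_iZ_i<n
\quad\text{and}\quad
\sum_iZ_i1\{Z_i\le B\}\log\rho_{w_i}\le(1-\delta)\sum_ku_k\log\rho_k+\delta n.
$$

The second sum has bounded independent terms, and its mean is at most $(1-\delta)\sum_ku_k\log\rho_k$. By Hoeffding's inequality, the second condition fails with probability at most $e^{-c_2n}$.

For the first condition, note that $N\,\mathbb EZ_1\le(1-\delta)n+N\omega\le(1-\delta/2)n$. By (10) and (12), $\mathbb E(Z_1^2e^{\lambda Z_1})\le C_5$ for $\lambda\le1/(4TD)$. Taking $\lambda=c_3/D$ with $c_3$ small gives

$$
\widetilde P_a\Big(\sum_iZ_i\ge n\Big)
\le\exp\{-\lambda\delta n/2+\lambda^2C_5Mn\}\le e^{-c_4n/D}.
$$

If $D\le c_0\sqrt n$ with $c_0$ small enough, the two failure probabilities sum to at most $\frac14e^{-C_4D}$. Thus

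$$
\widetilde P_a(\{F\le0\}\cap\mathcal G)\ge\tfrac14e^{-C_4D}. \tag{15}
$$

**Step 5. Returning to the urn.** On $\mathcal G$, form a list that begins with $(k_0,x_0)=(w_0,n-\sum_iZ_i)$ and continues with the $m$ pairs $(w_i,Z_i)$ having $Z_i>0$, in their original order. This is a list of bursts of total size $n$. It determines $Y$ and both sums in the definition of $\mathcal G$.

Its probability under $\widetilde P_a$ is

$$
p_{k_0}\binom Nm\Big(1-\frac{|\nu_a|}N\Big)^{N-m}\prod_{j=1}^m\frac{\nu_a(k_j,x_j)}N
\le\frac{p_{k_0}}{m!}e^{-|\nu_a|+\delta n}\prod_{j=1}^m\nu_a(k_j,x_j).
$$

Divide by the probability (3) of this list of $m+1$ bursts. We have $\alpha^{[n]}/n!\le e^{\Phi(\alpha,n)}$, $(m+1)x_0\le n^2$, and $p_{k_0}/\min(a_{k_0},b_{k_0})\le R^2/n$. The ratio is therefore at most

$$
R^2n\,e^{\Phi(\alpha,n)-|\nu_a|+\delta n}\prod_{j=1}^m\frac{x_j\nu_a(k_j,x_j)}{a_{k_j}}.
$$

By (13), (14), the definition of $\mathcal G$ and (5), this is at most

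$$
R^2n\exp\Big\{\Phi(\alpha,n)+\sum_k\big[a_k\log(1-\rho_k)+u_k\log\rho_k\big]+C\delta n\Big\}
=R^2n\,e^{\mathcal E+C\delta n}.
$$

Summing over the lists in (15), we obtain

$$
\operatorname{Err}(F)\ge\frac1{8R^2n}\exp\{-\mathcal E-C\delta n-C_4D\}.
$$

The constant $C$ depends only on $R$. Choosing $\delta$ with $C\delta\le\varepsilon/2$, and then $n_0$ large, proves (i).

**Step 6. Large degrees.** We use the standard Chebyshev approximation of the exponential; see [14]. Put $v_0=\log(1/\delta)$ and $d=\lceil\sqrt{v_0n/\delta}\,\rceil$.

For $x=n(1-\cos\theta)/2$ we have $e^{-vx}=\mathbb E\cos(W\theta)$, where $W$ is the difference of two independent Poisson variables of mean $vn/4$. Restricting the expectation to $|W|\le d$ gives a polynomial in $x$ of degree at most $d$. For $v\le v_0$, its error on $[0,n]$ is at most $\operatorname{Var}(W)/d^2\le\delta$. For $v>v_0$, the polynomial belonging to $v_0$ has error at most $2\delta$ on $\{0,\dots,n\}$.

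Now use the identity

$$
\log\frac{a_k+j}{b_k+j}=\int_0^\infty e^{-vj}\,\frac{e^{-b_kv}-e^{-a_kv}}v\,dv.
$$

The integrating measure has constant sign and total variation $|\ell_k|\le\log R$. So, for $j\in\{0,\dots,n\}$, the left side is within $2\delta\log R$ of a polynomial in $j$ of degree at most $d$.

Summing over $j<y_k$ and over $k$ gives a polynomial $F$ of degree at most $d+1$ with $|F-\Lambda|\le2\delta n\log R$ on all documents. For small $\delta$, (7) proves (ii). □

### A.2 Proof of Theorem 3.2

**Lower bound in (i).** By (6) and the identity $sL_a+(1-s)L_b=0$,

$$
\operatorname{Err}_*\le\sum_yP_a^sP_b^{1-s}\le C\sqrt n\,e^{-\mathcal E}\sum_yQ_a^sQ_b^{1-s},
$$

where the last sum is over all nonnegative integer vectors.

Let $h_k^2=\sum_x(\sqrt{Q_{a,k}(x)}-\sqrt{Q_{b,k}(x)})^2$, where $Q_{a,k}$ and $Q_{b,k}$ are the $k$th marginals. By Hölder's inequality, the last sum is at most

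$$
\prod_k(1-h_k^2/2)^{2\min(s,1-s)}\le\exp\Big(-c\sum_kh_k^2\Big).
$$

Both marginals have mean $u_k$. Their variances differ by $u_k^2|a_k^{-1}-b_k^{-1}|\ge ca_k|\ell_k|$. Their fourth central moments are at most $C(a_k+a_k^2)$. The Cauchy–Schwarz inequality, applied to the function $(x-u_k)^2$, gives

$$
a_k^2\ell_k^2\le Ch_k^2(a_k+a_k^2).
$$

Consequently $\sum_kh_k^2\ge c\sum_k\min(a_k,1)\ell_k^2\ge c\,\Gamma^2/\alpha$, which proves the bound.

**Upper bound in (i).** Consider the urn with weights $g=tu$. It has mean $u$, and $J_g(u)=0$. By property 1, its covariance is at most $C\operatorname{diag}(u)$.

Put $\phi_k(x)=\log\{(g_k+x)/(a_k+x)\}$ and $\phi_0(x)=\log\{(tn+x)/(\alpha+x)\}$. Then

$$
\log\frac{P_g(Y)}{P_a(Y)}=\sum_k\sum_{j<Y_k}\phi_k(j)-\sum_{j<n}\phi_0(j),
$$

while

$$
\sum_k\int_0^{u_k}\phi_k-\int_0^n\phi_0=J_a(u)-J_g(u)=\mathcal E.
$$

Each $\phi_k$ is monotone and of constant sign. Since $g_k$ lies between $a_k$ and $b_k$, we have $|\phi_k|\le|\ell_k|$ and $|\phi_k'|\le C|\ell_k|/a_k$ for $k\ge1$. Also $|\phi_0|\le\log R$. Replacing the sums by integrals and expanding at $u_k$ gives

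$$
\begin{aligned}
\Big|\log\frac{P_g(Y)}{P_a(Y)}-\mathcal E\Big|
\le{}&C+\Big|\sum_k\phi_k(u_k)(Y_k-u_k)\Big|\\
&+C\sum_k|\ell_k|\Big[1\{Y_k>0\}+\min\Big\{|Y_k-u_k|,\frac{(Y_k-u_k)^2}{a_k}\Big\}\Big].
\end{aligned}
$$

Under $P_g$, the linear sum is centered and has variance at most $Cn$. Each square bracket has mean at most $C\min(a_k,1)$. The right side therefore has mean at most $C(\Gamma+\sqrt n)$, and the same holds with $b$ in place of $a$.

By Markov's inequality,

$$
\min(P_a,P_b)\ge P_g\,e^{-\mathcal E-C(\Gamma+\sqrt n)}
$$

on a set of $P_g$-probability at least $1/2$. Summing over this set proves the bound.

**Part (ii).** The case $p=q$ is immediate. Otherwise let $v\in(0,1)$ attain $\vartheta$, and now put $g_k=a_k^vb_k^{1-v}$, so that $\sum_kg_k=\alpha\vartheta$. For every integer $j\ge0$,

$$
(a_k+j)^v(b_k+j)^{1-v}\le e^\eta(g_k+j).
$$

By (1), it follows that $\operatorname{Err}_*\le\sum_yP_a^vP_b^{1-v}\le e^{\eta n}(\alpha\vartheta)^{[n]}/\alpha^{[n]}$. The final inequality of (ii) follows from

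$$
\log\frac{\alpha^{[n]}}{(\alpha\vartheta)^{[n]}}
\ge\sum_{j<n}\frac{\alpha(1-\vartheta)}{\alpha+j}
\ge\alpha(1-\vartheta)\log(1+n/\alpha).
$$

For the lower bound, reveal the list (3), which can only decrease the Bayes error. Its sizes have the same law in both classes. Given the sizes, its $m\le n$ words are independent with law $p$ or $q$.

Following Chernoff [3], tilt the word law to $p^vq^{1-v}/\vartheta$. The log-likelihood ratio of the $m$ words is then centered, with variance at most $n\log^2R$. By Chebyshev's inequality, the conditional Bayes error is at least $\frac14\vartheta^mR^{-\sqrt{2n}}$. Finally, (3) gives $\mathbb E\vartheta^m=(\alpha\vartheta)^{[n]}/\alpha^{[n]}$. □

### A.3 Proof of Theorem 3.3

In this proof, constants may depend on $R$ and $D$. Put $r=\lceil R\rceil+1$ and

$$
a^\circ=\frac{ra-b}{(r^2-1)D},\qquad b^\circ=\frac{rb-a}{(r^2-1)D}.
$$

These vectors are positive, their totals lie in $[c,C]$, and

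$$
a=rDa^\circ+Db^\circ,\qquad b=Da^\circ+rDb^\circ. \tag{16}
$$

**Step 1. Weights with equal moments.** Let $z=(1,2,\dots,D,0,\dots,0)\in\mathbb R^{rD}$. There is a vector $x$ with all coordinates positive and the same first $D$ power sums as $z$. To obtain it, replace the zeros by a small positive number and adjust the first $D$ coordinates by the inverse function theorem. The Jacobian is a nonzero multiple of a Vandermonde determinant.

A symmetric polynomial of degree at most $D$ is a polynomial in these power sums. Hence uniformly random permutations of $x$ and $z$ have the same mixed moments up to order $D$.

For the first class, form $W\in\mathbb R^{2rD}$ by joining independent random permutations of $x$ and $z$, in that order. Then multiply its coordinates by independent uniform variables on $[1,2]$. For the second class, use the order $z,x$. The two laws of $W$ have equal moments up to order $D$, and they depend only on $R$ and $D$.

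**Step 2. An auxiliary document.** Take $2rD$ independent urn sequences $X_j$ of length $n$. The first $rD$ have weights $a^\circ$ and the others have weights $b^\circ$. Independently at each position $i$, copy the $i$th word of $X_j$ with probability $W_j/\sum_lW_l$. Call the two resulting laws of the counts $\widetilde P_a$ and $\widetilde P_b$.

Each $X_j$ is an i.i.d. sample from a Dirichlet vector $\theta_j$. Suppose that the nonzero $W_j$ were replaced by independent gamma variables whose shapes are the precisions of their urns. By (16), $\sum_jW_j\theta_j$ would then have independent gamma coordinates with shapes $a$, or $b$ for the second class. The document would have exactly the law $P_a$, or $P_b$.

Given their positions, the actual nonzero $W_j$ have a bounded density on a compact subset of the open orthant. The gamma density is bounded below on that set. Therefore

$$
\widetilde P_a\le CP_a,\qquad\widetilde P_b\le CP_b. \tag{17}
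$$

**Step 3. The error.** Let $F$ have degree at most $D$. Given $X=(X_j)$ and $W$, the variable $F(Y)$ is a sum of functions, each depending on at most $D$ of the $n$ independent choices. Hence

$$
\mathbb E[F(Y)\mid X,W]=G_X(W)\Big/\Big(\sum_jW_j\Big)^D,
$$

where $G_X$ is a polynomial of degree at most $D$ that is the same for both classes. By Step 1, $G_X(W)$ has the same mean in both classes.

Suppose that this mean is nonpositive, and consider the first class. Polynomials of degree at most $D$ in $W$ form a fixed finite-dimensional space of bounded random variables. Lemma 3.3, with one variable and one nonconstant level, gives $\Pr(G_X(W)\le0\mid X)\ge c$.

Given $W$, each possible outcome of a choice has probability at least $c$. Every function of one choice therefore satisfies $\|h\|_4\le C\|h\|_2$. A second application of Lemma 3.3 gives $\Pr(F\le0\mid X,W)\ge c$ whenever $G_X(W)\le0$.

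If the common mean is positive, the same argument applies to the event $F>0$ in the second class. Averaging over $X$ yields

$$
\widetilde P_a(F\le0)+\widetilde P_b(F>0)\ge c,
$$

and (17) completes the proof. □
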